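\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\wto}{\rightsquigarrow}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bfseries An Elementary Proof of the Joint Limit Theorem for Restricted
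Mean Survival Time Processes under Covariate-Adaptive Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous comparison of restricted mean survival times (RMSTs) in a
multi-arm trial requires the joint law of the estimated RMST processes. Zhai
and Hu (2026) found its limit under covariate-adaptive randomization, using
Donsker theorems, the functional delta method, and a bracketing central limit
theorem. We prove their result in full without these tools and without
martingale theory. The main step is a finite-sample bound on the linearization
error of the Kaplan--Meier RMST for independent observations with arbitrary
laws. It follows from two uses of one leave-one-out second-moment inequality.
Conditioning on the strata and assignments then gives the limits of both the
unstratified and the stratum-standardized estimators. The argument also shows
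that the linearization error is $O_p(N^{-1})$ and that the original conditions
on ties and hazard jumps can be dropped.
\end{abstract}

\section{Introduction}

Many clinical trials compare several treatments with one control and assign
patients by covariate-adaptive randomization (CAR), such as stratified blocks
or the minimization rule of \citet{pocock}. When the endpoint is a survival
time, a treatment effect can be reported as a difference in restricted mean
survival time (RMST), the area under the survival curve up to a chosen time.
Confidence bands that cover all treatments and restriction times at once
depend on a joint functional limit theorem.

\citet{zhai} proved such a theorem. Their main result, Theorem~2 of that
paper, allows within-stratum imbalances of order $\sqrt N$ and identifies the
term that they add to the covariance. Their Theorem~1 is the case of bounded
imbalance, and their Theorem~3 treats an estimator standardized over the
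strata. The difficulty is to linearize the Kaplan--Meier estimator. Under CAR
the observations are dependent. Given the strata and assignments they are
independent, but their laws differ and the usual counting-process residuals
are no longer centered. The textbook theory for one random sample therefore
does not apply as it stands. \citet{zhai} establish weak convergence of the
empirical processes in all treatment--stratum cells and carry it through the
Nelson--Aalen and product-integral maps. We know of no other proof of their
theorem.

Among related results, \citet{wang} used Donsker classes to treat the
Kaplan--Meier estimator in two-arm stratified and biased-coin designs,
\citet{chenli} studied rerandomization, and \citet{lou} obtained fixed-time
limits for covariate-adjusted estimators under CAR. For identically distributed
data, approximation of the Kaplan--Meier estimator by a sum of independent
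terms is classical \citep{breslow,lo}, and \citet{cui} give a finite-sample
remainder bound. \citet{zhou} and \citet{yang} studied the estimator for
non-identically distributed data. Our main tool comes from a different
literature, that of algorithmic stability \citep{rogers,bousquet}. It is the
second-moment argument of \citet{feldman}, in the form that \citet{chen} used
to replace Donsker conditions in semiparametric estimation.

This article gives a short, self-contained proof of all three theorems, in two
parts.
\begin{itemize}
\item[] First, we bound the linearization error for any independent sample
(Proposition~\ref{prop}). The Kaplan--Meier error is an integral of a random
weight against the average residual, and after truncation one observation moves
this weight by $O(1/n)$. A second-moment inequality, used once for consistency
and once for the remainder, completes the step. Strata and designs play no
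role in it.
\item[] Second, we obtain the limit of the linear term from a conditional
characteristic function. Since an RMST process is an indefinite integral,
tightness follows from the Cauchy--Schwarz inequality. In both parts, moments
are only ever computed at a fixed time.
\end{itemize}

Section~\ref{sec:framework} sets out the notation, and
Section~\ref{sec:results} states the results. Section~\ref{sec:discussion}
compares the two proofs. Complete proofs are in the appended Supplementary
Material.

\section{Framework}
\label{sec:framework}

We keep the notation of \citet{zhai} and their numbering of assumptions and
theorems.

\subsection{Trial and estimands}

Each of $N$ subjects has a stratum $Z_i\in\{1,\ldots,J\}$ and receives an arm
$A_i\in\{0,\ldots,K\}$, with $0$ the control. Put $A_{ia}=\ind(A_i=a)$ and
$p_s=\Pp(Z_i=s)$. Under arm $a$, subject $i$ would have event time $T_i(a)>0$
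and censoring time $C_i(a)$, giving $X_i(a)=\min\{T_i(a),C_i(a)\}$ and
$\Delta_i(a)=\ind\{T_i(a)\le C_i(a)\}$. The observed outcome is
$O_i=(X_i(A_i),\Delta_i(A_i))$.

Let $S_a(t)=\Pp\{T_i(a)>t\}$ and $\mu_a(\tau)=\int_0^\tau S_a(t)\,dt$. The
estimands are $\bmu=(\mu_0,\ldots,\mu_K)^T$ and the contrasts
$\btheta=\bm C\bmu$, where $\bm C=[-\bm 1_K,\ \bm I_K]$, viewed as functions on
$\calT=[\tau_L,\tau_U]\subset(0,\infty)$. The symbol $\wto$ denotes weak
convergence, and spaces of functions carry the supremum norm.

\subsection{Covariate-adaptive randomization}

Let $n(s)$, $n_a$, and $n_a(s)$ count the subjects in stratum $s$, in arm $a$,
and in the cell $(a,s)$. For target proportions $\pi_a\in(0,1)$ that sum to
one, define
\[
D_{N,a}(s)=n_a(s)-\pi_an(s),\qquad
d_{N,as}=\frac{D_{N,a}(s)}{\sqrt N},\qquad
W_{N,s}=\frac{n(s)-Np_s}{\sqrt N}.
\]
The last two arrays form vectors $\bm d_N\in\R^L$ and $\bm W_N\in\R^J$, where
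$L=(K+1)J$. Write $\bm p=(p_1,\ldots,p_J)^T$ and
$\bm\Sigma_Z=\operatorname{diag}(\bm p)-\bm p\bm p^T$.

\subsection{Assumptions}

\begin{assumption}[Sampling]\label{a1}
The vectors $\{Z_i,T_i(a),C_i(a):0\le a\le K\}$ are independent copies of one
random vector, $J$ is fixed, and every $p_s$ is positive.
\end{assumption}

\begin{assumption}[Randomization]\label{a2}
The assignments $(A_1,\ldots,A_N)$ and the collection of all potential times
are independent given $(Z_1,\ldots,Z_N)$.
\end{assumption}

\begin{assumption}[Bounded imbalance]\label{a3}
Every $D_{N,a}(s)$ is $O_p(1)$.
\end{assumption}

\begin{assumption}[Independent censoring]\label{a4}
There is $\epsilon>0$ such that, in each arm, $T_i(a)$ is independent of
$C_i(a)$ and $\Pp\{X_i(a)\ge\tau_U\}\ge\epsilon$.
\end{assumption}

\begin{assumption}[Gaussian imbalance]\label{a5}
$(\bm W_N,\bm d_N)\wto(\bm W,\bm d)$, where
$\bm W\sim\mathcal N(\bm0,\bm\Sigma_Z)$ and
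$\bm d\sim\mathcal N(\bm0,\bm\Omega_D)$ are independent and $\bm\Omega_D$ may
be singular.
\end{assumption}

\begin{assumption}[Independent censoring within strata]\label{a6}
The statement of Assumption~\ref{a4} holds conditionally on $Z_i=s$, for each
$s$.
\end{assumption}

In Assumptions~\ref{a4} and~\ref{a6}, \citet{zhai} also exclude ties between
event and censoring times and keep the hazard jumps away from one. We need
neither condition.

\subsection{Estimators and influence functions}

The Kaplan--Meier curve of a sample at time $t$ is the product, over its
distinct event times $u\in(0,t]$, of one minus the fraction of those at risk at
$u$ who fail at $u$. Its integral over $[0,\tau]$ is denoted by
$\widehat\mu_a(\tau)$ for arm $a$ and by $\widehat\mu_a(s,\tau)$ for cell
$(a,s)$. The standardized estimator and the estimated contrasts are
\[
\widehat\mu_a^{\st}(\tau)=\sum_{s}\frac{n(s)}N\,\widehat\mu_a(s,\tau),\qquad
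\widehat\btheta=\bm C\widehat\bmu,\qquad
\widehat\btheta^{\st}=\bm C\widehat\bmu^{\st}.
\]

Let $y_a(u)=\Pp\{X_i(a)\ge u\}$ and $d\Lambda_a(u)=-dS_a(u)/S_a(u-)$. For
$t<\tau_U$ and $\tau\le\tau_U$, define the residual and influence functions
\begin{align}
M_{ia}(t)&=\Delta_i(a)\ind\{X_i(a)\le t\}
 -\int_{(0,t]}\ind\{X_i(a)\ge u\}\,d\Lambda_a(u),\label{eq:M}\\
\psi_{ia}(t)&=-S_a(t)\int_{(0,t]}
 \frac{dM_{ia}(u)}{y_a(u)\{1-\Delta\Lambda_a(u)\}},\qquad
\phi_{ia}(\tau)=\int_0^\tau\psi_{ia}(t)\,dt,\label{eq:phi}
\end{align}
where $1-\Delta\Lambda_a(u)=S_a(u)/S_a(u-)$. Set
\[
m_a(s,\tau)=\E\{\phi_{ia}(\tau)\mid Z_i=s\},\qquad
c_a(s;\tau,\tau')=\Cov\{\phi_{ia}(\tau),\phi_{ia}(\tau')\mid Z_i=s\}.
\]
Computing $\mu_a$ and $\phi_{ia}$ from the conditional law given $Z_i=s$ yields
$\mu_a(s,\cdot)$ and $\phi_{ia}^s$. For these, set
\[
g_a(s,\tau)=\mu_a(s,\tau)-\mu_a(\tau),\qquad
v_a(s;\tau,\tau')=\E\{\phi_{ia}^s(\tau)\phi_{ia}^s(\tau')\mid Z_i=s\}.
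\]

\section{Limit Theory from a Finite-Sample Bound}
\label{sec:results}

\subsection{Linearization for an Arbitrary Independent Sample}

Fix a reference law $P$ of $(X,\Delta)=(\min(T,C),\ind(T\le C))$, where $T>0$
and $C$ are independent and $P(X\ge\tau_U)\ge\epsilon>0$. Let $S$, $\Lambda$,
$y$, and $\mu$ be its survival, cumulative hazard, at-risk, and RMST functions.
For an observation $O_i=(X_i,\Delta_i)$, whatever its law, define $M_i$,
$\psi_i$, and $\phi_i$ by \eqref{eq:M}--\eqref{eq:phi} with these reference
functions. For a signed measure $\nu$, let $\tv\nu$ be the total mass of
$|\nu|$.

\begin{proposition}[Linearization error]\label{prop}
Let $O_1,\ldots,O_n$ be independent with arbitrary laws $P_1,\ldots,P_n$, let
$\bar P=n^{-1}\sum_iP_i$, and let $\widehat\mu$ be their Kaplan--Meier RMST.
There is a constant $\kappa_\epsilon$, depending only on $\epsilon$, such that
\[
\E\sup_{0\le\tau\le\tau_U}
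\Bigl|\widehat\mu(\tau)-\mu(\tau)-\frac1n\sum_{i=1}^n\phi_i(\tau)\Bigr|
\le\kappa_\epsilon\tau_U\Bigl(\frac1n+\tv{\bar P-P}^2\Bigr).
\]
\end{proposition}

\begin{remark}[Where the design enters]
Given the strata and assignments, arm $a$ is an independent sample. Its average
law mixes the strata with weights $n_a(s)/n_a$, while the reference law uses
the weights $p_s$. The bound depends on the design only through $n_a$ and these
weights, so bounded and $\sqrt N$-order imbalance need no separate treatment.
\end{remark}

\subsection{The Unstratified Estimator}

Theorems~\ref{t1}--\ref{t3} are due to \citet{zhai}. They place no restriction
on the treatment effects.

\begin{theorem}[Joint limit under bounded imbalance]\label{t1}
Under Assumptions~\ref{a1}--\ref{a4},
$\sqrt N(\widehat\bmu-\bmu)\wto\mathbb G_\mu$ in $\ell^\infty(\calT)^{K+1}$.
The limit is a tight centered Gaussian process whose kernel $\bm\Gamma_\mu$ has
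entries
\begin{equation}\label{eq:Gmu}
\Gamma_{\mu,ab}(\tau,\tau')=\sum_sp_s\Bigl\{m_a(s,\tau)m_b(s,\tau')
+\frac{\ind(a=b)}{\pi_a}c_a(s;\tau,\tau')\Bigr\}.
\end{equation}
Also $\sqrt N(\widehat\btheta-\btheta)\wto\bm C\mathbb G_\mu$ in
$\ell^\infty(\calT)^K$, and hence at each fixed $\tau$, with kernel
\begin{align}
\Gamma_{\theta,k\ell}(\tau,\tau')=\sum_sp_s\Bigl[&
\{m_k(s,\tau)-m_0(s,\tau)\}\{m_\ell(s,\tau')-m_0(s,\tau')\}\notag\\
&+\frac{\ind(k=\ell)}{\pi_k}c_k(s;\tau,\tau')
+\frac1{\pi_0}c_0(s;\tau,\tau')\Bigr].\label{eq:Gtheta}
\end{align}
\end{theorem}

Let $\bm Q(\tau)$ be the $(K+1)\times L$ matrix with entries
$Q_{a,(b,s)}(\tau)=\ind(a=b)m_a(s,\tau)/\pi_a$, and let
$\bm R(\tau)=\bm C\bm Q(\tau)$.

\begin{theorem}[Joint limit under $\sqrt N$-order imbalance]\label{t2}
Under Assumptions~\ref{a1}, \ref{a2}, \ref{a4}, and~\ref{a5},
$\sqrt N(\widehat\bmu-\bmu)\wto\mathbb G_\mu^D$ in $\ell^\infty(\calT)^{K+1}$.
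The limit is a tight centered Gaussian process with kernel
\begin{equation}\label{eq:GD}
\bm\Gamma_\mu(\tau,\tau')+\bm Q(\tau)\bm\Omega_D\bm Q(\tau')^T.
\end{equation}
Also $\sqrt N(\widehat\btheta-\btheta)\wto\bm C\mathbb G_\mu^D$ in
$\ell^\infty(\calT)^K$, with kernel
$\bm C\bm\Gamma_\mu(\tau,\tau')\bm C^T+\bm R(\tau)\bm\Omega_D\bm R(\tau')^T$.
\end{theorem}

\begin{remark}[Size of the remainder]
Under the conditions of either theorem, the proof gives
\begin{equation}\label{eq:rate}
\sup_{\tau\le\tau_U}\Bigl|\widehat\mu_a(\tau)-\mu_a(\tau)
-\frac1{n_a}\sum_{i=1}^NA_{ia}\phi_{ia}(\tau)\Bigr|=O_p(N^{-1}).
\end{equation}
The delta-method argument gives $o_p(N^{-1/2})$ for the same quantity.
\end{remark}

\subsection{The Standardized Estimator}

\begin{theorem}[Joint limit after standardization]\label{t3}
Let Assumptions~\ref{a1}, \ref{a2}, and~\ref{a6} hold, and let
$n_a(s)/n(s)\to\pi_a$ in probability in every cell. Then, for all arms and
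uniformly on $\calT$,
\begin{equation}\label{eq:stlin}
\sqrt N\{\widehat\mu_a^{\st}(\tau)-\mu_a(\tau)\}
=\frac1{\sqrt N}\sum_{i=1}^N\Bigl\{g_a(Z_i,\tau)
+\frac{A_{ia}}{\pi_a}\phi_{ia}^{Z_i}(\tau)\Bigr\}+o_p(1).
\end{equation}
The processes $\sqrt N(\widehat\bmu^{\st}-\bmu)$ and
$\sqrt N(\widehat\btheta^{\st}-\btheta)$ converge weakly, in
$\ell^\infty(\calT)^{K+1}$ and $\ell^\infty(\calT)^K$, to tight centered
Gaussian processes $\mathbb G_\mu^{\st}$ and $\bm C\mathbb G_\mu^{\st}$. Their
kernels are \eqref{eq:Gmu} and \eqref{eq:Gtheta} with $(g_a,v_a)$ in place of
$(m_a,c_a)$.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab} lists what replaces each step of the original proof, which
occupies Sections S3--S6 and S9 of \citet{zhai}. Beyond standard inequalities
and Stieltjes integration by parts, we quote only basic facts on weak
convergence: the multinomial central limit theorem, L\'evy's continuity theorem,
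the Slutsky and continuous mapping theorems, and the theorems of Prokhorov and
Arzel\`a--Ascoli. No asymptotic property of the Kaplan--Meier estimator is
assumed, not even consistency.

\begin{table}[ht]
\centering\small
\caption{Tools used in the two proofs of Theorems~\ref{t1}--\ref{t3}.}
\label{tab}
\begin{tabular}{p{2.9cm}p{6.3cm}p{5.3cm}}
\toprule
Step & \citet{zhai} & Present proof\\
\midrule
Empirical inputs & Uniform laws of large numbers, Donsker theorem for VC
classes, stable convergence of cell processes & Mean and variance of the
at-risk fraction at one time\\
\addlinespace
Linearization & Hadamard differentiability of the Nelson--Aalen and
product-integral maps, functional delta method & Quotient rule and
Lemma~\ref{lem:loo}, used twice\\
\addlinespace
Tightness & Bracketing central limit theorem for triangular arrays &
Cauchy--Schwarz inequality\\
\addlinespace
Normality & Conditional Lindeberg--Feller theorem & Product of characteristic
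functions\\
\bottomrule
\end{tabular}
\end{table}

The ingredients have clear precedents. Identity~\eqref{eq:duhamel} below is the
Duhamel equation \citep{gill,gilljohansen}. Lemma~\ref{lem:loo} adapts the
argument of \citet{feldman} and \citet[Lemma~2]{chen} to unequal laws.
Conditioning on the design and splitting the linear term into outcome,
composition, and imbalance parts is standard under CAR \citep{bugni,ye}, and
\citet{zhai} do the same. What we add is Proposition~\ref{prop} and the route
through it.

The simplification relies on the RMST being an integral. The original proof
also gives an expansion of the survival curves in the supremum norm, which the
three theorems do not require and which we do not prove. We have not revisited
the results of \citet{zhai} on the structure of $\bm\Omega_D$ or on multiplier
calibration.

\begin{thebibliography}{99}\small

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
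Bousquet, O. and A. Elisseeff (2002). Stability and generalization.
\emph{J. Mach. Learn. Res.} 2, 499--526.

\bibitem[Breslow and Crowley(1974)]{breslow}
Breslow, N. and J. Crowley (1974). A large sample study of the life table and
product limit estimates under random censorship. \emph{Ann. Statist.} 2,
437--453.

\bibitem[Bugni et~al.(2018)]{bugni}
Bugni, F.~A., I.~A. Canay, and A.~M. Shaikh (2018). Inference under
covariate-adaptive randomization. \emph{J. Amer. Statist. Assoc.} 113,
1784--1796.

\bibitem[Chen et~al.(2022)]{chen}
Chen, Q., V. Syrgkanis, and M. Austern (2022). Debiased machine learning
without sample-splitting for stable estimators. arXiv:2206.01825.

\bibitem[Chen and Li(2026)]{chenli}
Chen, X. and F. Li (2026). Asymptotic theory of rerandomization for survival
analysis. arXiv:2604.23393.

\bibitem[Cui and Papanicolaou(2026)]{cui}
Cui, Y. and A. Papanicolaou (2026). Variance-adaptive upper confidence bounds
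for multi-armed bandits with Kaplan--Meier survival estimation.
arXiv:2611.24988.

\bibitem[Feldman and Vondr\'ak(2018)]{feldman}
Feldman, V. and J. Vondr\'ak (2018). Generalization bounds for uniformly stable
algorithms. \emph{Advances in Neural Information Processing Systems} 31.
arXiv:1812.09859.

\bibitem[Gill(1980)]{gill}
Gill, R.~D. (1980). \emph{Censoring and Stochastic Integrals}. Amsterdam:
Mathematisch Centrum.

\bibitem[Gill and Johansen(1990)]{gilljohansen}
Gill, R.~D. and S. Johansen (1990). A survey of product-integration with a view
toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.

\bibitem[Lo and Singh(1986)]{lo}
Lo, S.-H. and K. Singh (1986). The product-limit estimator and the bootstrap:
Some asymptotic representations. \emph{Probab. Theory Related Fields} 71,
455--465.

\bibitem[Lou et~al.(2026)]{lou}
Lou, Z., J. Shao, Y. Qian, T. Wang, Y. Yi, Y. Du, and T. Ye (2026).
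Shape-preserving covariate adjustment via empirical likelihood in randomized
experiments. arXiv:2608.19423.

\bibitem[Pocock and Simon(1975)]{pocock}
Pocock, S.~J. and R. Simon (1975). Sequential treatment assignment with
balancing for prognostic factors in the controlled clinical trial.
\emph{Biometrics} 31, 103--115.

\bibitem[Rogers and Wagner(1978)]{rogers}
Rogers, W.~H. and T.~J. Wagner (1978). A finite sample distribution-free
performance bound for local discrimination rules. \emph{Ann. Statist.} 6,
506--514.

\bibitem[Wang et~al.(2023)]{wang}
Wang, B., R. Susukida, R. Mojtabai, M. Amin-Esmaeili, and M. Rosenblum (2023).
Model-robust inference for clinical trials that improve precision by stratified
randomization and covariate adjustment. \emph{J. Amer. Statist. Assoc.} 118,
1152--1163.

\bibitem[Yang(1992)]{yang}
Yang, S. (1992). Some inequalities about the Kaplan--Meier estimator.
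\emph{Ann. Statist.} 20, 535--544.

\bibitem[Ye et~al.(2022)]{ye}
Ye, T., Y. Yi, and J. Shao (2022). Inference on the average treatment effect
under minimization and other covariate-adaptive randomization methods.
\emph{Biometrika} 109, 33--47.

\bibitem[Zhai and Hu(2026)]{zhai}
Zhai, G. and F. Hu (2026). Strong simultaneous inference for restricted mean
survival time processes in multi-arm trials under covariate-adaptive
randomization. arXiv:2610.27466.

\bibitem[Zhou(1991)]{zhou}
Zhou, M. (1991). Some properties of the Kaplan--Meier estimator for independent
nonidentically distributed random variables. \emph{Ann. Statist.} 19,
2266--2274.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\noindent
Section~\ref{s:lin} proves the finite-sample bound, Section~\ref{s:clt} treats
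the linear terms, and Sections~\ref{s:t12} and~\ref{s:t3} deduce the theorems.
Throughout, $\|\xi\|_2=(\E\xi^2)^{1/2}$.

\section{Proof of Proposition~\ref*{prop}}
\label{s:lin}

\begin{lemma}[Leave-one-out inequality]\label{lem:loo}
Let $O_1,\ldots,O_n$ be independent. Let $M_i$ be a signed measure on a fixed
interval, determined measurably by $O_i$, with $\tv{M_i}\le B$, and put
$\bar M=n^{-1}\sum_iM_i$. Let $h(u)=h(u;O_1,\ldots,O_n)$ be bounded and jointly
measurable. Suppose that, for every $u$, $\|h(u)\|_2\le\eta$ and changing one
observation changes $h(u)$ by at most $\gamma$. Then
\[
\Bigl\|\int h\,d\bar M\Bigr\|_2
\le\eta\Bigl(\frac{2B}{\sqrt n}+\tv{\E\bar M}\Bigr)+6B\gamma .
\]
\end{lemma}

\begin{proof}
By Minkowski's integral inequality, the nonrandom measure $\E\bar M$
contributes at most $\eta\tv{\E\bar M}$. What remains is the average of the
integrals $\int h\,dM_i^\circ$, where $M_i^\circ=M_i-\E M_i$ has norm at most
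$2B$. Let $h^i$ be $h$ with $O_i$ replaced by a fixed value, let $h^{ij}$ be
$h$ with both $O_i$ and $O_j$ so replaced, and put
\[
\xi_i=\int h^i\,dM_i^\circ,\qquad
\xi_{ij}=\int h^{ij}\,dM_i^\circ\quad(j\ne i).
\]
Both $\int h\,dM_i^\circ$ and $\xi_{ij}$ lie within $2B\gamma$ of $\xi_i$.
Since $h^i$ is independent of $O_i$, Minkowski's inequality applied given $O_i$
yields $\|\xi_i\|_2\le2B(\eta+\gamma)$.

The variables $\xi_i$ and $\xi_{ij}$ integrate to zero over $O_i$, while
$\xi_{ji}$ does not involve $O_i$. Hence
$\E(\xi_i\xi_{ji})=\E(\xi_{ij}\xi_{ji})=0$, and by symmetry
$\E(\xi_{ij}\xi_j)=0$. It follows that
\[
\E(\xi_i\xi_j)=\E\{(\xi_i-\xi_{ij})(\xi_j-\xi_{ji})\}\le(2B\gamma)^2 .
\]
Expanding the square gives
$\|n^{-1}\sum_i\xi_i\|_2\le2B(\eta+\gamma)/\sqrt n+2B\gamma$. Passing from
$\xi_i$ back to $\int h\,dM_i^\circ$ adds at most $2B\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
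Put $\delta=n^{-1/2}+\tv{\bar P-P}\le3$, and let $\lesssim$ denote inequality
up to a factor depending only on $\epsilon$. The times $t,u$ and all measures
in time are restricted to $(0,\tau_U)$, where $S\ge\epsilon$ and
$y\ge\epsilon$. Define
\[
\bar F(t)=\frac1n\sum_i\Delta_i\ind(X_i\le t),\qquad
\bar Y(t)=\frac1n\sum_i\ind(X_i\ge t),
\]
so that the average residual satisfies $d\bar M=d\bar F-\bar Y\,d\Lambda$.

\medskip\noindent
\textit{Step 1: moments.} Independence of $T$ and $C$ gives
\[
P(X\in du,\Delta=1)=\Pp(C\ge u)S(u-)\,d\Lambda(u)=y(u)\,d\Lambda(u).
\]
Thus $d\Lambda$ has mass at most $1/\epsilon$, so $\tv{M_i}\le1+1/\epsilon$, and
the residual of an observation drawn from $P$ has mean zero. Consequently
$\E\bar M$ is the integral of the residual against $\bar P-P$, and
$\tv{\E\bar M}\lesssim\delta$. Call a bounded $h$ \emph{stable} if changing one
observation changes it by $\lesssim1/n$, uniformly in $u$. Since
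$1/n\le\delta^2$, Lemma~\ref{lem:loo} gives, for stable $h$ and every $t$,
\begin{equation}\label{eq:key}
\Bigl\|\int_{(0,t]}h\,d\bar M\Bigr\|_2
\lesssim\delta\sup_u\|h(u)\|_2+\delta^2 .
\end{equation}
At any time, including $\tau_U$, the variance of $\bar Y$ is at most $1/n$ and
its mean is within $\tv{\bar P-P}$ of $y$. With
$\calE=\{\bar Y(\tau_U)\ge\epsilon/2\}$, this and Chebyshev's inequality give
\begin{equation}\label{eq:Y}
\|\bar Y(u)-y(u)\|_2\le\delta,\qquad \Pp(\calE^c)\le4\delta^2/\epsilon^2 .
\end{equation}

\medskip\noindent
\textit{Step 2: an exact identity.} Truncate the denominator of the
Kaplan--Meier curve $\widehat S$ by setting
\[
\widetilde Y=\max(\bar Y,\epsilon/2),\qquad
d\widetilde\Lambda=d\bar F/\widetilde Y,\qquad
\widetilde S(t)=\prod_{0<u\le t}\{1-\Delta\widetilde\Lambda(u)\}.
\]
Every factor lies in $[0,1]$. On $\calE$ we have $\widetilde Y=\bar Y$, and
therefore $\widetilde S=\widehat S$ and
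$d\widetilde\Lambda-d\Lambda=d\bar M/\widetilde Y$. Define the weights
\[
\widetilde H(u)=\frac{\widetilde S(u-)}{S(u)\widetilde Y(u)},\qquad
H(u)=\frac{S(u-)}{S(u)y(u)},
\]
which lie in $[0,2/\epsilon^2]$. Since
$d\widetilde S(u)=-\widetilde S(u-)\,d\widetilde\Lambda(u)$ and
$d(1/S)=d\Lambda/S$, integration by parts gives
$d(\widetilde S/S)(u)=-\{\widetilde S(u-)/S(u)\}\,d(\widetilde\Lambda-\Lambda)(u)$.
Integrating from $\widetilde S(0)=S(0)=1$, we obtain
\begin{equation}\label{eq:duhamel}
\widehat S(t)-S(t)=\widetilde S(t)-S(t)
=-S(t)\int_{(0,t]}\widetilde H\,d\bar M\qquad\text{on }\calE .
\end{equation}
By definition, $\psi_i(t)=-S(t)\int_{(0,t]}H\,dM_i$. In particular,
$|\psi_i|\lesssim1$, and $\psi_i(t)$ has mean zero if $O_i$ has law $P$. It
remains to replace $\widetilde H$ by $H$ in \eqref{eq:duhamel}.

\medskip\noindent
\textit{Step 3: stability.} Changing one observation moves $\widetilde Y$ by at
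most $1/n$ at each time. It moves $d\bar F$, whose mass is at most one, by at
most $2/n$ in total variation. As $\widetilde Y\ge\epsilon/2$, it moves
$d\widetilde\Lambda$ by $\lesssim1/n$ in total variation. The inequality
$|\prod_kx_k-\prod_kx_k'|\le\sum_k|x_k-x_k'|$ for numbers in $[0,1]$ then shows
that $\widetilde S(u-)$ is stable. Hence so are $\widetilde H$ and
$\widetilde H-H$.

\medskip\noindent
\textit{Step 4: two uses of \eqref{eq:key}.} First take $h=\widetilde H$. By
\eqref{eq:duhamel} on $\calE$, and by $|\widetilde S-S|\le1$ and \eqref{eq:Y}
on $\calE^c$, we get $\|\widetilde S(t)-S(t)\|_2\lesssim\delta$. Letting
$t\uparrow u$ gives the same bound for the left limits. Because
$|\widetilde Y-y|\le|\bar Y-y|$,
\[
\|\widetilde H(u)-H(u)\|_2
\lesssim\|\widetilde S(u-)-S(u-)\|_2+\|\bar Y(u)-y(u)\|_2\lesssim\delta .
\]
Now take $h=\widetilde H-H$. The remainder
$r=\widehat S-S-n^{-1}\sum_i\psi_i$ satisfies $|r|\lesssim1$ always, and
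$r(t)=-S(t)\int_{(0,t]}(\widetilde H-H)\,d\bar M$ on $\calE$. Therefore
\[
\E|r(t)|\lesssim
\Bigl\|\int_{(0,t]}(\widetilde H-H)\,d\bar M\Bigr\|_2+\Pp(\calE^c)
\lesssim\delta^2\le2\Bigl(\frac1n+\tv{\bar P-P}^2\Bigr).
\]
The supremum in the proposition is at most $\int_0^{\tau_U}|r(t)|\,dt$, so
integrating over $t$ finishes the proof.
\end{proof}

\section{Joint limit of the cell sums}
\label{s:clt}

Let $\calF_N$ be generated by all the strata and assignments, and let $P_{as}$
be the law of $(X_i(a),\Delta_i(a))$ given $Z_i=s$. By Assumption~\ref{a2}, the
potential times have the same law given $\calF_N$ as given the strata alone. By
Assumption~\ref{a1}, the outcomes $O_i$ are therefore independent given
$\calF_N$, with law $P_{as}$ in cell $(a,s)$.

\begin{lemma}[Integrated cell sums]\label{lem:clt}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $n_a(s)/N\to\pi_ap_s$ in
probability, and let $\bm V_N\in\R^q$ be $\calF_N$-measurable with
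$\bm V_N\wto\bm V$. For each cell let
$\Phi_{as}(\tau,o)=\int_0^\tau f_{as}(t,o)\,dt$, where $f_{as}$ is bounded and
measurable and each $f_{as}(t,\cdot)$ has mean zero under $P_{as}$. Put
\[
U_{N,as}(\tau)=\frac1{\sqrt N}\sum_{i:\,A_i=a,\,Z_i=s}\Phi_{as}(\tau,O_i).
\]
Then $(\bm U_N,\bm V_N)\wto(\bm U,\bm V)$ in $C[0,\tau_U]^L\times\R^q$. The
$U_{as}$ are centered Gaussian processes, independent of one another and of
$\bm V$, with kernels
$\pi_ap_s\int\Phi_{as}(\tau,o)\Phi_{as}(\tau',o)\,dP_{as}(o)$.
\end{lemma}

\begin{proof}
We have $U_{N,as}(\tau)=\int_0^\tau\dot U(t)\,dt$, where $\dot U(t)$ is
$N^{-1/2}$ times a sum of at most $N$ conditionally independent, centered,
bounded terms. Thus $\rho^2=\int_0^{\tau_U}\dot U(t)^2\,dt$ has mean at most
$\tau_U\sup f_{as}^2$, and $\rho=O_p(1)$. By the Cauchy--Schwarz inequality,
\[
|U_{N,as}(\tau)-U_{N,as}(\tau')|\le\rho\,|\tau-\tau'|^{1/2}.
\]
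As $U_{N,as}(0)=0$, the Arzel\`a--Ascoli theorem gives tightness.

A linear combination of finitely many values of $\bm U_N$ has the form
$\zeta_N=N^{-1/2}\sum_i\ell_{A_iZ_i}(O_i)$. Here $\ell_{as}$, the corresponding
combination of values of $\Phi_{as}$, is bounded, with mean zero and some
variance $\sigma_{as}^2$ under $P_{as}$. By Taylor's formula,
\[
\E(e^{\mathrm i\zeta_N}\mid\calF_N)
=\prod_{a,s}\Bigl\{1-\frac{\sigma_{as}^2}{2N}+O(N^{-3/2})\Bigr\}^{n_a(s)}
\longrightarrow\exp\Bigl(-\frac12\sum_{a,s}\pi_ap_s\sigma_{as}^2\Bigr)
\]
in probability, and also in $L^1$ because the left side is bounded by one in
modulus. Multiplying by $e^{\mathrm i\bm w^T\bm V_N}$ and taking expectations
shows that the joint characteristic function converges to the right side times
$\E e^{\mathrm i\bm w^T\bm V}$. This identifies the finite-dimensional limits,
including the independence, and Prokhorov's theorem completes the proof.
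\end{proof}

All processes below have continuous paths. Convergence in $C[0,\tau_U]$
therefore gives convergence in $\ell^\infty(\calT)$ to a tight limit.

\section{Proof of Theorems~\ref*{t1} and~\ref*{t2}}
\label{s:t12}

\begin{proof}
Under Assumption~\ref{a3}, $\bm d_N\to\bm0$ in probability, so the multinomial
central limit theorem gives Assumption~\ref{a5} with $\bm\Omega_D=\bm0$. Since
\eqref{eq:Gtheta} lists the entries of $\bm C\bm\Gamma_\mu\bm C^T$, it suffices
to prove Theorem~\ref{t2}.

By Assumption~\ref{a5},
\begin{equation}\label{eq:counts}
\frac{n_a(s)-N\pi_ap_s}{\sqrt N}=\pi_aW_{N,s}+d_{N,as}=O_p(1).
\end{equation}
Hence $n_a/N\to\pi_a$ in probability and $n_a(s)/n_a-p_s=O_p(N^{-1/2})$. Given
$\calF_N$, on the event $n_a>0$, apply Proposition~\ref{prop} to arm $a$ with
\[
P=\sum_sp_sP_{as},\qquad \bar P=\sum_s\frac{n_a(s)}{n_a}P_{as}.
\]
Assumption~\ref{a4} makes $P$ an admissible reference law, and
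$\tv{\bar P-P}\le\sum_s|n_a(s)/n_a-p_s|$. The conditional bound is thus
$O_p(N^{-1})$, and Markov's inequality gives \eqref{eq:rate}.

Apply Lemma~\ref{lem:clt} with
$\Phi_{as}(\tau,O_i)=\phi_{ia}(\tau)-m_a(s,\tau)$ and
$\bm V_N=(\bm W_N,\bm d_N)$, which is allowed because $\psi_{ia}$ is bounded.
From \eqref{eq:counts} and $\sum_sp_sm_a(s,\tau)=\E\phi_{ia}(\tau)=0$,
\[
\frac1{\sqrt N}\sum_iA_{ia}\phi_{ia}
=\sum_s\bigl\{U_{N,as}+m_a(s,\cdot)(\pi_aW_{N,s}+d_{N,as})\bigr\}.
\]
Multiply by $N/n_a$ and use \eqref{eq:rate}. Jointly over the arms,
\[
\sqrt N(\widehat\mu_a-\mu_a)\wto
\frac1{\pi_a}\sum_sU_{as}+\sum_sm_a(s,\cdot)W_s+\{\bm Q(\cdot)\bm d\}_a .
\]
The three terms are independent centered Gaussian processes. Using
$\sum_sp_sm_a(s,\cdot)=0$ once more, their covariances between $(a,\tau)$ and
$(b,\tau')$ are
\[
\frac{\ind(a=b)}{\pi_a}\sum_sp_sc_a(s;\tau,\tau'),\qquad
\sum_sp_sm_a(s,\tau)m_b(s,\tau'),\qquad
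\{\bm Q(\tau)\bm\Omega_D\bm Q(\tau')^T\}_{ab},
\]
and these add up to \eqref{eq:GD}. The statement for the contrasts follows on
multiplying by $\bm C$.
\end{proof}

\section{Proof of Theorem~\ref*{t3}}
\label{s:t3}

\begin{proof}
Here $n_a(s)/N\to\pi_ap_s>0$ in probability. Given $\calF_N$, apply
Proposition~\ref{prop} to each nonempty cell with $P=\bar P=P_{as}$, as
Assumption~\ref{a6} permits. Each remainder is $O_p(N^{-1})$. Define $U_{N,as}$
with $\Phi_{as}(\tau,O_i)=\phi_{ia}^s(\tau)$, whose integrand is bounded and
centered under $P_{as}$. Since $\sum_sp_sg_a(s,\cdot)=0$, we have, uniformly in
$\tau$,
\begin{align*}
\sqrt N(\widehat\mu_a^{\st}-\mu_a)
&=\sum_s\frac{n(s)}{\sqrt N}
 \bigl\{g_a(s,\cdot)+\widehat\mu_a(s,\cdot)-\mu_a(s,\cdot)\bigr\}\\
&=\sum_sg_a(s,\cdot)W_{N,s}+\sum_s\frac{n(s)}{n_a(s)}U_{N,as}+O_p(N^{-1/2}).
\end{align*}
Lemma~\ref{lem:clt} applies with
$\bm V_N=\bm W_N\wto\bm W\sim\mathcal N(\bm0,\bm\Sigma_Z)$. The $U_{N,as}$ are
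tight, so replacing $n(s)/n_a(s)$ by $1/\pi_a$ costs $o_p(1)$ and gives
\eqref{eq:stlin}. The joint limit is
$\sum_sg_a(s,\cdot)W_s+\pi_a^{-1}\sum_sU_{as}$. Its kernel is computed as in
Section~\ref{s:t12}, with $(g_a,v_a)$ for $(m_a,c_a)$ and no third term.
Multiplying by $\bm C$ gives the limit of the contrasts.
\end{proof}

\end{document}
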